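# A DIRECT PROOF OF QUADRATIC CONVERGENCE FOR SELF-PRECONDITIONED APPROXIMATE INVERSE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chow and Saad showed that, without numerical dropping, the residual matrices of their column-oriented self-preconditioned minimal residual iteration satisfy $\|R_{k+1}\|_F\le\|R_k\|_F^2$, so that the iteration converges quadratically whenever it converges. This note proves their result, including the bound for each column, in a few lines. The proof compares the optimal step with the steps of length zero and one, and then uses the triangle and Cauchy–Schwarz inequalities. It needs no formula for the step length, no orthogonality relation, and no angles. Under the same assumptions, it also gives the sharper bound $\|R_{k+1}\|_F\le\|\,|R_k|\,\|_2\,\|R_k\|_F$, where the absolute value is taken entrywise. Some variations, also without dropping, follow from the same argument.

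**Key words.** approximate inverse, self-preconditioning, minimal residual iteration, quadratic convergence

**AMS subject classifications.** 65F08, 65F10, 65F35

**1. Introduction.** A standard way to precondition a linear system with a real $n\times n$ matrix $A$ is to find a matrix $M$ for which the residual $I-AM$ is small. The use of the Frobenius norm for this purpose goes back to Benson and Frederickson [1]. If $e_j$ and $m_j$ are the $j$-th columns of $I$ and $M$, then

$$\|I-AM\|_F^2=\sum_{j=1}^n\|e_j-Am_j\|_2^2, \tag{1.1}$$

so $M$ can be improved one column at a time.

Chow and Saad [2] do this with minimal residual (MR) steps, each preconditioned by the current $M$. Their main convergence result [2, Proposition 3.8] concerns this *self-preconditioned* iteration when no entries are dropped. It bounds the effect of one step on its column, and shows that a sweep over all the columns replaces $\|I-AM\|_F$ by at most its square. What makes this less immediate than the corresponding fact for Newton's iteration [4] is that the preconditioner changes $n$ times during the sweep.

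The proof in [2, §3.4.2] starts from the explicit step length and an orthogonality relation, and derives the identity

$$\|r^{new}\|_2=\|r\|_2\,\sin\angle(r,AMr) \tag{1.2}$$

for the residual $r$ of a column. The sine is then rewritten as a minimum and bounded by $\|I-AM\|_2$. Finally, this spectral norm is bounded by a Frobenius norm, which is followed through the intermediate matrices of the sweep. The same derivation appears in Saad's book [5, §10.5], and we know of no other proof. In more recent work, Venkovic and Anzt [6] study global iterations for symmetric positive definite matrices. They obtain a linear rate for MR without self-preconditioning, which is a different question.

The proof given here makes two changes. First, it works directly with the minimization that defines the step, so that (1.2) is neither derived nor converted back into a minimum. Second, it expands the residual of the unit step as a combination of residual columns. This bounds each new column by quantities known at the start of the sweep, and no matrix norm has to be followed through the sweep.

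Two ingredients are taken from Chow and Saad. They compare with the unit step, both to bound the sine and, directly, to treat their global iteration [2, Proposition 3.6]. They also use the descent property of MR, in the Frobenius norm. In addition, bounding updated components by their old values in a sum of absolute values is a familiar device from the analysis of Gauss–Seidel iterations. The contribution of this note is the shorter argument that results from combining these ideas, and the sharper estimate that comes with it.

The algorithm is recalled in §2, and the proof is in §3.1. A sharper bound is read off in §3.2, and variations are treated in §4.

**2. The column-oriented iteration.** Throughout, $A$ and $M_0$ are arbitrary real $n\times n$ matrices, arithmetic is exact, and no entries are dropped.

ALGORITHM 2.1. (Self-preconditioned MR with one inner step [2])

1. *Set* $M:=M_0$
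2. *For* $k=0,1,2,\ldots$ *do*
3. &emsp;*For* $j=1,\ldots,n$ *do*
4. &emsp;&emsp;$r:=e_j-Am_j$
5. &emsp;&emsp;*Choose* $\alpha\in\mathbb R$ *to minimize* $\|r-\alpha AMr\|_2$
6. &emsp;&emsp;*Replace column* $m_j$ *of* $M$ *by* $m_j+\alpha Mr$
7. &emsp;*End do*
8. &emsp;$M_{k+1}:=M$
9. *End do*

The vector $r-\alpha AMr$ in line 5 is the residual of the updated column. If $AMr=0$, every $\alpha$ gives the same residual, and we take $\alpha=0$. Otherwise the minimizer is unique, and it is the step length used in [2]. We call lines 3–7 a *sweep*, and write $R_k=I-AM_k$.

**3. Convergence behavior.** Fix a sweep $k$. Let $r_j$ and $r_j^{new}$ be the $j$-th columns of $R_k$ and $R_{k+1}$, and let $r_{ij}$ be the entries of $R_k$. A step changes only its own column of $I-AM$. Thus the $j$-th step of the sweep begins with the residual $r_j$ and ends with $r_j^{new}$.

**3.1. Quadratic convergence.** The following is the result of [2, Proposition 3.8].

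PROPOSITION 3.1 (Chow and Saad). *In Algorithm 2.1, if $M$ is the approximate inverse just before column $j$ is updated, then*

$$\|r_j^{new}\|_2\le\|I-AM\|_2\,\|r_j\|_2. \tag{3.1}$$

*Moreover, every sweep satisfies*

$$\|R_{k+1}\|_F\le\|R_k\|_F^2. \tag{3.2}$$

*In particular, if $R_k\to0$, the convergence is quadratic.*

*Proof.* Let $S=I-AM$, with columns $s_1,\ldots,s_n$. The choices $\alpha=0$ and $\alpha=1$ in line 5 would give the residuals $r_j$ and $Sr_j$. Comparison with the first shows that no step lengthens a residual column, so $\|s_i\|_2\le\|r_i\|_2$ for all $i$. Comparison with the second then gives

$$\|r_j^{new}\|_2\;\le\;\|Sr_j\|_2\;=\;\Big\|\sum_{i=1}^n r_{ij}s_i\Big\|_2\;\le\;\sum_{i=1}^n|r_{ij}|\,\|r_i\|_2. \tag{3.3}$$

The first inequality implies (3.1). By Cauchy–Schwarz, the last sum is at most $\|r_j\|_2\|R_k\|_F$. Squaring and summing over $j$ gives (3.2). □

The usual consequences follow. If $\|R_k\|_F<1$ for some $k$, then $\|R_{k+l}\|_F\le\|R_k\|_F^{2^l}\to0$ as $l\to\infty$. In that case $A$ is nonsingular, and the errors $E_k=A^{-1}-M_k=A^{-1}R_k$ satisfy

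$$\|E_{k+1}\|_F\le\|A^{-1}\|_2\,\|A\|_2^2\,\|E_k\|_F^2 .$$

As in [2], convergence from an arbitrary $M_0$ is not asserted.

**3.2. A sharper bound.** Stopping the proof before the Cauchy–Schwarz step retains more information. Let $|X|$ be the matrix with entries $|x_{ij}|$.

COROLLARY 3.2. *Every sweep of Algorithm 2.1 satisfies*

$$\|R_{k+1}\|_F\le\big\|\,|R_k|\,\big\|_2\,\|R_k\|_F. \tag{3.4}$$

*Proof.* Let $c_k$ be the vector of the 2-norms of the columns of $R_k$, so that $\|c_k\|_2=\|R_k\|_F$. Inequality (3.3) says that $0\le c_{k+1}\le|R_k|^Tc_k$ componentwise. Take 2-norms. □

The standard inequalities $\|X\|_2\le\|X\|_F$ and $\|X\|_2^2\le\|X\|_1\|X\|_\infty$ [3, §2.3], applied to $X=|R_k|$, give

$$\big\|\,|R_k|\,\big\|_2\le\min\Big\{\|R_k\|_F,\ \sqrt{\|R_k\|_1\|R_k\|_\infty}\Big\}.$$

Hence (3.4) is never weaker than (3.2). To see the difference, suppose that all row and column sums of $|R_0|$ are at most $\tau$. Then $\|R_0\|_F\le\sqrt n\,\tau$, and (3.2) guarantees convergence for $\tau<n^{-1/2}$. From (3.4) we get $\|R_1\|_F\le\sqrt n\,\tau^2$, so $\tau<n^{-1/4}$ is enough.

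**3.3. Role of the descent property.** For Newton's iteration, the identity $R_{k+1}=R_k^2$ gives (3.2) with no appeal to descent. One might therefore hope to omit the comparison with $\alpha=0$ from the proof, but the comparison with $\alpha=1$ does not suffice alone. Take $A=I$ and $M_0=I-R_0$, with $R_0$ as below, and run one sweep with $\alpha=1$ at both steps. Then

$$R_0=\begin{pmatrix}2&2\\0&0\end{pmatrix},\qquad R_1=\begin{pmatrix}4&8\\0&0\end{pmatrix},$$

and $\|R_1\|_F=\sqrt{80}>8=\|R_0\|_F^2$.

**4. Variations.** The derivation of (3.3) uses neither the order of the columns nor the fact that the norm is Euclidean. We record what it does use. The notation $r_j$, $r_j^{new}$, $r_{ij}$ now refers to the residuals of any two matrices $M_k$ and $M_{k+1}$.

PROPOSITION 4.1. *Let $\|\cdot\|$ be any norm on $\mathbb R^n$. For each $j$, let $M^{(j)}$ be a matrix each of whose columns equals the corresponding column of either $M_k$ or $M_{k+1}$. Assume that*

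$$\|r_j^{new}\|\le\min\big\{\|r_j\|,\ \|(I-AM^{(j)})r_j\|\big\},\qquad j=1,\ldots,n. \tag{4.1}$$

*Then*

$$\|r_j^{new}\|\le\sum_{i=1}^n|r_{ij}|\,\|r_i\|,\qquad j=1,\ldots,n. \tag{4.2}$$

*If the norm is the 2-norm, then (3.1) holds with $M=M^{(j)}$, and (3.2) and (3.4) hold.*

*Proof.* The $i$-th column of $I-AM^{(j)}$ is $r_i$ or $r_i^{new}$, so by (4.1) its norm is at most $\|r_i\|$. The triangle inequality gives (4.2). The statements for the 2-norm follow from (4.1) and (4.2) exactly as in §3. □

Condition (4.1) holds in each of the following cases, always without dropping. The validity of the quadratic bound in the first two was already noted in [2].

1. *Several inner MR steps.* The first step on a column achieves (4.1) in the 2-norm, and the later steps do not increase its residual norm.

2. *GMRES($m$) for any $m\ge1$, right-preconditioned by the current $M$ and started from $m_j$.* The residual is minimized over an affine space that contains both $m_j$ and $m_j+Mr_j$.

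3. *Parallel and block sweeps.* The columns may be updated in any order or simultaneously, and the MR step for column $j$ may be preconditioned by any mixture $M^{(j)}$ of old and already updated columns. The step lengths zero and one again give (4.1). This includes the parallel variants of [2, §2.4].

4. *Minimization in the 1-norm.* If line 5 of Algorithm 2.1 is changed to minimize the 1-norm, then (4.1) holds in that norm. The right side of (4.2) is at most $\|r_j\|_1\|R_k\|_1$, and maximizing over $j$ gives
$$\|R_{k+1}\|_1\le\|R_k\|_1^2 .$$
This modified iteration therefore converges quadratically whenever $\|R_0\|_1<1$.

**5. Conclusion.** The convergence result of Chow and Saad follows from the fact that an MR step is at least as good as the steps of length zero and one. Their proof takes about a page. Using this fact directly reduces it to the single chain (3.3), which also yields a sharper bound and carries over to other norms. Dropping entries of $M$ can violate both comparisons, and the results here, like the original one, do not cover that case.
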